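\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\val}[1]{[\![ #1 ]\!]}
\newcommand{\cl}[1]{\langle #1 \rangle}
\newcommand{\MK}{\hat{K}}
\newcommand{\ME}{\hat{E}}
\newcommand{\EK}{\mathsf{EK}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\Seg}{\mathrm{Seg}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\liff}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\title{Known Margins of Error:\\ Clock Logics and Pisot Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

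\maketitle

\begin{abstract}
In the evidence models of Bjorndahl and \"Ozg\"un, a glance at a clock confines the hand to an interval whose relative length $\mu\in(0,1)$ is the margin of error. We ask which principles of knowledge and evidence entailment are valid on this clock when the margin is known, and find that the answer depends on the arithmetic of $\mu$. All margins above $1/2$ have the same logic, whereas a margin $\mu\le 1/2$ is determined by its logic and has the same Turing degree. For rational margins the logic is coNP-complete, and for no margin is it finitely axiomatizable. The finite model property holds for $\mu\ge 1/2$. For $\mu<1/2$ it holds if $1/(1-\mu)$ is a Pisot number and fails otherwise, with the possible exception of the Salem numbers between $\sqrt2$ and $2$. For these we reduce the question to an equivalent one about expansions in non-integer bases.
\end{abstract}

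\section{Introduction}

Someone who glances at an unmarked clock learns roughly where the hand is. With better eyesight they would learn more, but we would not expect each small improvement to change the \emph{logic} that governs their evidence. The usual completeness theorems for inexact knowledge cannot test this expectation, since they concern large classes of models. Williamson's fixed margin models over arbitrary metric spaces give the system $\mathsf{KTB}$ \cite{Williamson}, and richer distance languages have been axiomatized over all metric spaces \cite{WZ} and over connected ones \cite{HS}. Likewise, Bjorndahl and \"Ozg\"un \cite{BO} show that their evidence models, in which an agent may be unsure what their evidence entails, have a simple logic $\EK$.

The running example of \cite{BO}, however, is one specific clock. Rescale the positions that the agent considers possible to $(0,1)$. When the hand is at $c$, the evidence entails that it lies in
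\[
I(c)=\big((1-\mu)c,\ (1-\mu)c+\mu\big).
\]
Example 1 of \cite{BO} has $\mu=1/2$, and the other values arise from Example 2 there once the agent is told $\mu$. In this paper we study the set $\Lg_\mu$ of formulas valid on this clock under all valuations. The language contains no numerals and no way of telling left from right. Nevertheless, writing $\beta=1/(1-\mu)$, we prove the following.
\begin{itemize}
\item The logics $\Lg_\mu$ with $\mu\le1/2$ are pairwise incomparable. Those with $\mu>1/2$ coincide and are properly included in $\Lg_{1/2}$ (Theorem \ref{thm:compare}). So the original clock sits exactly at a threshold.
\item $\Lg_\mu$ is coNP-complete if $\mu$ is rational or $\mu>1/2$, and is Turing equivalent to $\mu$ if $\mu\le1/2$ (Theorem \ref{thm:complexity}).
\item $\Lg_\mu$ has the finite model property if $\mu\ge1/2$ or $\beta$ is a Pisot number. In all other cases it lacks this property, except possibly when $\beta$ is a Salem number in $(\sqrt2,2)$ (Corollary \ref{cor:pisot}). We do not settle these exceptional cases, but Theorem \ref{thm:fmp} gives an exact number-theoretic criterion that covers them.
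\item No $\Lg_\mu$ is finitely axiomatizable (Theorem \ref{thm:nfa}).
\end{itemize}
For instance, the finite model property holds at $\mu=0.5$, fails at $\mu=0.4$, and holds again at $\mu=(3-\sqrt5)/2\approx0.382$. The reason is that iterated evidence modalities compute expansions in base $\beta$.

The closest earlier work that we know is by Agnew, Gutierrez-Hougardy, Harding, Shapirovsky and West \cite{AGHSW}, who study distance logics of individual Euclidean spaces. They show that these logics detect dimension, and that the logic of ``farther than $1$'' on $\R$ is not finitely axiomatizable and lacks the finite model property. By scale invariance, the size of the margin plays no role there. Continuum-sized families of modal logics, and logics without the finite model property, have long been obtained from frames built for the purpose (see \cite{CZ}). Here they come from varying one real parameter in an existing epistemic model. We know of no previous link between the finite model property and Pisot numbers. The number theory we use is due to Bertrand \cite{Bertrand}, Schmidt \cite{Schmidt}, Bandt \cite{Bandt} and, most substantially, Feng \cite{Feng}.

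Section \ref{sec:prelim} fixes the language. Section \ref{sec:clocks} introduces clocks and translates in both directions between formulas and finite configurations of points. Section \ref{sec:margins} compares different margins and treats the decision problem. Section \ref{sec:finite} is about finite models, Section \ref{sec:axioms} is about axiomatizability, and Section \ref{sec:further} lists what remains open.

\section{Logical Preliminaries}\label{sec:prelim}

We use the language $\mathcal{L}_{E,K}$ of \cite{BO}, given by
\[
\phi ::= p \mid \lnot\phi \mid \phi\land\psi \mid E\phi \mid K\phi ,
\]
where $p$ ranges over countably many primitive propositions. Here $E$ expresses entailment by the evidence and $K$ expresses knowledge. Their duals are $\ME$ and $\MK$.

A \defin{frame} is a nonempty set $X$ with a map $I:X\to2^X$ such that $x\in I(x)$ for all $x$. A valuation assigns subsets of $X$ to the primitive propositions. It determines truth sets by the Boolean clauses together with
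\[
\val{E\phi}=\{x: I(x)\subseteq\val{\phi}\},\qquad
\val{K\phi}=\{x: X\subseteq\val{\phi}\}.
\]
We also write $E$ and $\ME$ for the corresponding operations on sets. In an evidence space satisfying condition (E1) of \cite{BO}, truth at a scenario $(x,e)$ is just truth at $x$ in the frame $(U_e,I_e)$ of worlds that cohere with $e$. We may therefore suppress evidence states. The formulas valid in all frames form the system $\EK=\mathsf{S5}_K+\mathsf{KT}_E+(K\phi\to E\phi)$.

The \defin{logic} of a frame is the set of formulas true at all its points under all valuations. Such a logic $\Lg$ has the \defin{finite model property} if every formula outside $\Lg$ is refuted in a finite frame that validates $\Lg$. It is \defin{finitely axiomatizable} if it is generated from $\EK$ and finitely many further formulas by modus ponens, necessitation and substitution.

A \defin{bounded morphism} from $(X,I)$ to $(Y,J)$ is a map $\pi$ with $\pi[I(x)]=J(\pi x)$ for all $x$. Taking preimages under $\pi$ commutes with all the connectives when $\pi$ is onto, so in that case $(Y,J)$ validates the logic of $(X,I)$ \cite{BdRV}.

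\section{Clock Models for Evidence Entailment and Knowledge}\label{sec:clocks}

From now on $X=(0,1)$. It will be useful in Section \ref{sec:axioms} to allow distorted dials. A \defin{clock} is given by two increasing bijections $T_0,T_1$ of $\R$ such that
\[
T_0(0)=0,\qquad T_1(1)=1,\qquad T_1x<x<T_0x\quad(x\in X).
\]
Its frame is $(X,I)$, where $I(c)=(T_0^{-1}c,\,T_1^{-1}c)$. We require a finite bound on the number of pairwise disjoint intervals of the form $I(c)$, and call the least such bound the \defin{width}.

Given $\mu\in(0,1)$, we always write $\lambda=1-\mu$ and $\beta=1/\lambda$. The \defin{clock with margin $\mu$}, denoted $C_\mu$, has
\[
T_dx=\beta x-d(\beta-1),\qquad T_d^{-1}x=\lambda x+d\mu\qquad(d=0,1).
\]
Its intervals $I(c)$ are those displayed in the introduction, its width is at most $1/\mu$, and its logic is $\Lg_\mu$. The reflection $x\mapsto1-x$ is an automorphism of its frame. Hence each valuation on $C_\mu$ has a \defin{mirror image}, which satisfies the same formulas.

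In any clock, put $\cl{x}=\max(0,\min(1,x))$ and $S_dx=\cl{T_dx}$. For a binary word $w=d_1\dots d_n$, let $T_w=T_{d_n}\circ\dots\circ T_{d_1}$. Each $T_d$ maps $(-\infty,0]$ into itself and $[1,\infty)$ into itself. It follows that $S_{d_n}\cdots S_{d_1}x=\cl{T_wx}$ for $x\in[0,1]$, and that if $T_wx\in X$ then $T_ux\in X$ for every prefix $u$ of $w$. An \defin{initial segment with endpoint} $a\in[0,1]$ is a set $A\subseteq X$ with $(0,a)\subseteq A\subseteq(0,a]$.

\begin{observation}\label{obs:seg}
Let $A\subseteq X$ be a nonempty interval, possibly a singleton, with endpoints $a\le b$. Then $I(c)$ meets $A$ iff $T_1a<c<T_0b$, so
\[
\ME A=(S_1a,\,S_0b).
\]
Similarly, if $A$ is an initial segment with endpoint $a$, then
\[
\ME A=(0,S_0a),\qquad EA=(0,S_1a]\cap X .
\]
Define $\phi^w$ by letting $\phi^w=\phi$ for the empty word, $\phi^{w0}=\ME\phi^w$ and $\phi^{w1}=E\phi^w$. If $\val\phi$ is an initial segment with endpoint $a$, then $\val{\phi^w}$ is an initial segment with endpoint $\cl{T_wa}$. \qed
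\end{observation}

\begin{example}
Take $\mu=1/2$ and read $x\in X$ as $30x$ minutes past the hour. If $\phi$ says that it is not yet ten past, then $\ME\phi$ says that it is not yet twenty past, and $E\ME\phi$ says that it is at most ten past. The return to the starting point reflects the periodic binary expansion of $1/3$. \qed
\end{example}

\subsection{From Points to Formulas}

To use Observation \ref{obs:seg} we need formulas that force truth sets to be initial segments. Given $k,\ell\ge1$ and distinct primitive propositions $p_1,\dots,p_k,q$, let
\[
s_i=\ME^\ell p_i,\qquad
\Seg=\MK q\land\bigwedge_{i=1}^k\big(\MK p_i\land K\lnot(s_i\land\ME^\ell q)\big).
\]
The value of $k$ will be clear from context, and we write $s$ for $s_1$. When working with $C_\mu$, we always choose $\ell$ so that $\beta^\ell\ge2$.

\begin{lemma}\label{lem:seg}
\begin{enumerate}
\item[(a)] In any clock, for all $a_1,\dots,a_k\in X$, some valuation makes $\Seg$ true and has $\val{s_i}=(0,a_i)$ for each $i$.
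\item[(b)] If a valuation makes $\Seg$ true in $C_\mu$, then under either it or its mirror image there are $a_1,\dots,a_k\in X$ with $\val{s_i}=(0,a_i)$ for each $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $b=\max_ia_i$, interpret $p_i$ as $(0,T_0^{-\ell}a_i)$, and interpret $q$ as $(T_1^{-\ell}b,1)$. Then $\val{s_i}=(0,a_i)$ and $\val{\ME^\ell q}=(b,1)$.

For (b), note that $\ME^\ell\{x\}=(\cl{1-\beta^\ell(1-x)},\cl{\beta^\ell x})$. This interval contains $x$. Its left endpoint is $0$ if $x\le1/2$, and its right endpoint is $1$ if $x\ge1/2$. So for nonempty $A$, the set $\ME^\ell A$ is a nonempty union of intervals of the forms $(0,a)$ and $(b,1)$. After mirroring if necessary, $\val{\ME^\ell q}$ includes some $(b,1)$ with $b<1$. Each $\val{s_i}$ is disjoint from this interval, and is therefore of the form $(0,a_i)$ with $0<a_i\le b$.
\end{proof}

\subsection{From Formulas to Points}

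Conversely, a formula is sensitive to only finitely many points of the dial. The idea of isolating such points and moving them by an order isomorphism is used in \cite{AGHSW} to compare $\R$ with $\Q$. We need a version that bounds their number and moves them between different clocks.

A \defin{marking} of size $m$ is a sequence $0=a_0<\dots<a_m=1$. Its \defin{cells} are the intervals $(a_i,a_{i+1})$ and the singletons $\{a_i\}$ with $0<i<m$. Its \defin{pattern} in a clock records which of $<,=,>$ holds between any two of the numbers $a_i,S_0a_i,S_1a_i$ ($0\le i\le m$). Its \defin{full pattern} does the same for $a_i,T_0a_i,T_1a_i$, and determines the pattern. In $C_\mu$, having a given full pattern amounts to a system of linear equations and strict inequalities in the $a_i$, with coefficients in $\Z[\beta]$.

Suppose that $A\subseteq X$ is dense in every cell that it meets. Since each $I(c)$ is open, Observation \ref{obs:seg} gives
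\begin{equation}\label{eq:cells}
\ME A=\bigcup\{(S_1a,S_0b): a\le b\text{ are the endpoints of a cell that meets }A\}.
\end{equation}

Fix a formula $\phi$ with $n$ subformulas. The \defin{type} of a point is the set of subformulas true there. A valuation is \defin{tame} over a marking if each type that occurs in a cell occurs densely in that cell.

\begin{lemma}\label{lem:tame}
If $\phi$ is satisfiable in a clock of width $N$, then it is satisfied there under a valuation that is tame over a marking of size at most $4Nn+1$. Moreover, we can arrange that each cell contains at most $2n$ types and that each subformula $E\psi$ has constant truth value on each cell.
\end{lemma}

\begin{proof}
Start with any valuation satisfying $\phi$. For a subformula $E\psi$, call a component $(a,b)$ of the interior of $\val\psi$ \emph{long} if it includes some $I(c)$. There are at most $N$ long components, and $\val{E\psi}$ is the union of the corresponding sets $[S_0a,S_1b]\cap X$. Form a marking from $0$, $1$ and all these points $a,b,S_0a,S_1b$. Then every long component and every $\val{E\psi}$ is a union of cells.

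In each cell select at most $2n$ of the types occurring there, so that every truth value taken by a subformula in the cell is represented. Partition the cell into dense subsets, one for each selected type, and label their points by that type. Define a new valuation by making $p$ true at the points whose label contains $p$. We show by induction that the new truth set $\val\psi'$ of each subformula consists of the points whose label contains $\psi$.

The Boolean cases are immediate. If the claim holds for $\psi$, then each cell included in $\val\psi$ is included in $\val\psi'$, and each other cell has a dense subset disjoint from $\val\psi'$. This settles the case of $K\psi$. It also shows that $I(c)\subseteq\val\psi'$ implies $I(c)\subseteq\val\psi$. Conversely, if $I(c)\subseteq\val\psi$ then $I(c)$ lies in a long component, which is a union of cells, so $I(c)\subseteq\val\psi'$. Thus $\val{E\psi}'=\val{E\psi}$. As this set is a union of cells, it agrees with the labels.
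\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that $\phi$ is satisfied in a clock $C$ under a valuation tame over $(a_i)$, and that the marking $(a_i')$ has the same pattern in a clock $C'$. Then $\phi$ is satisfied in $C'$ under a valuation tame over $(a'_i)$.
\end{lemma}

\begin{proof}
Choose an increasing bijection $h$ of $[0,1]$ that sends each $a_i$ to $a_i'$ and each $S_da_i$ to $S_d'a_i'$. Transport the valuation along $h$. We claim that $\val\psi'=h[\val\psi]$ for every subformula $\psi$. Only the inductive step for $E\psi$ needs comment. The complement of $\val\psi$ is dense in each cell that it meets, and the same holds for its image under the homeomorphism $h$. So the step follows from (\ref{eq:cells}), applied in both clocks.
\end{proof}

\section{Clock Models for Different Margins}\label{sec:margins}

The principle $\MK Ep\to K\ME p$ says that any two possible interpretations of the evidence are compatible. It is valid in $C_\mu$ exactly when $\mu\ge1/2$. Longer strings of modalities detect a dense set of further thresholds below this one.

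For a word $w=d_1\dots d_n$, let
\[
P_w(t)=\sum_{i=1}^nd_it^i+\sum_{i>n}t^i\qquad(0<t<1).
\]
This function increases strictly from $0$ to $\infty$. Let $\lambda_w$ be the solution of $P_w(t)=1$.

\begin{lemma}\label{lem:threshold}
The numbers $\lambda_w$ form a dense subset of $[1/2,1)$. Moreover, in $C_\mu$,
\begin{align*}
\Seg\land Ks^{0w}\land\lnot\MK s^1&\text{ is satisfiable iff }\lambda\le\lambda_w,\\
\Seg\land\lnot Ks^{0w}\land\MK s^1&\text{ is satisfiable iff }\lambda>\lambda_w.
\end{align*}
\end{lemma}

\begin{proof}
Since $P_w(1/2)\le1$, we have $\lambda_w\ge1/2$. Let $1/2\le t_0<t<t_1<1$. The greedy algorithm gives digits $d_i\in\{0,1\}$ with $\sum_{i\ge1}d_it^i=1$. The same series is below $1$ at $t_0$ and above $1$ at $t_1$. So every sufficiently long prefix $w$ of $d_1d_2\dots$ has $P_w(t_0)<1<P_w(t_1)$, which proves density.

Now suppose $\val s=(0,a)$. By Observation \ref{obs:seg}, $Ks^{0w}$ is true iff
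\[
a\ \ge\ T_{0w}^{-1}(1)=\mu\sum_{i=1}^nd_i\lambda^i+\lambda^{n+1}=\mu P_w(\lambda),
\]
and $\MK s^1$ is true iff $a>T_1^{-1}(0)=\mu$. Both bounds lie in $X$. By Lemma \ref{lem:seg}, the first formula is therefore satisfiable iff $P_w(\lambda)\le1$, and the second iff $P_w(\lambda)>1$.
\end{proof}

\begin{theorem}\label{thm:compare}
For $\mu,\nu\in(0,1)$, we have $\Lg_\mu\subseteq\Lg_\nu$ if and only if either $\mu=\nu$, or $\mu>1/2$ and $\nu\ge1/2$.
\end{theorem}

\begin{proof}
Suppose first that $\mu<\nu$ and $\mu<1/2$. Choose $w$ with $1-\nu<\lambda_w<1-\mu$, and choose $\ell$ large enough for both clocks. The first formula of Lemma \ref{lem:threshold} is satisfiable in $C_\nu$ but not in $C_\mu$, and the reverse holds for the second. So the two logics are incomparable.

Next let $\mu>1/2$. Then $[0,1]$ is the disjoint union of the Cantor set of sums $\mu\sum_{i\ge1}d_i\lambda^{i-1}$, with $d_i\in\{0,1\}$, and its gaps $T_w^{-1}[(\lambda,\mu)]$. The order of these points and gaps does not depend on $\mu$. Given $\nu>1/2$, match points having the same digits, and map each gap onto the corresponding gap by an increasing affine map. The result is an increasing bijection of $[0,1]$ that conjugates each $T_d^{-1}$ of $C_\mu$ to that of $C_\nu$. Thus the frames are isomorphic and $\Lg_\mu=\Lg_\nu$.

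It remains to prove $\Lg_{2/3}\subsetneq\Lg_{1/2}$. Write $x\in(0,1]$ as $\sum_{i\ge1} d_i2^{-i}$ with infinitely many $d_i$ equal to $1$. Put $\iota(x)=\sum_{i\ge1}2d_i3^{-i}$ and $\iota(0)=0$. The map $\iota$ is strictly increasing and fixes $0$ and $1$. On $x$ in $C_{1/2}$ and on $\iota(x)$ in $C_{2/3}$, the map $S_{d_1}$ deletes the first digit, while $S_{1-d_1}$ takes the value $d_1$. Hence $\iota$ commutes with $S_0$ and $S_1$, and so preserves patterns. By Lemmas \ref{lem:tame} and \ref{lem:transfer}, every formula satisfiable in $C_{1/2}$ is satisfiable in $C_{2/3}$. On the other hand, by Lemma \ref{lem:seg},
\[
\Seg\land\lnot K(s_1\liff s_2)\land\bigwedge_{i=1,2}(Ks_i^0\land\lnot\MK s_i^1)
\]
is satisfiable in $C_\mu$ iff there are two distinct points $a$ with $\lambda\le a\le\mu$. This holds for $\mu=2/3$ and fails for $\mu=1/2$.
\end{proof}

The last formula exploits a feature noted in a footnote of \cite{BO}: on the original clock, quarter past is the only position compatible with every interpretation of the evidence.

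\subsection{The Decision Problem for $\Lg_\mu$}

\begin{theorem}\label{thm:complexity}
If $\mu$ is rational or $\mu>1/2$, then $\Lg_\mu$ is coNP-complete. If $\mu\le1/2$, then $\Lg_\mu$ is Turing equivalent to the real number $\mu$. In particular, every Turing degree contains some $\Lg_\mu$.
\end{theorem}

\begin{proof}
Fix an integer $N\ge1/\mu$, and let $\phi$ have $n$ subformulas. A \emph{certificate} for $\phi$ consists of a candidate full pattern for a marking of size at most $4Nn+1$, together with between $1$ and $2n$ labels for each cell (exactly one for each singleton). Labels are sets of subformulas obeying the Boolean clauses, and we require the following.
\begin{itemize}
\item Some label contains $\phi$.
\item A label contains a subformula $K\psi$ iff all labels contain $\psi$.
\item For each subformula $E\psi$, form the union in (\ref{eq:cells}) over the cells having a label without $\psi$. Each cell is either included in this union and has no label containing $E\psi$, or is disjoint from it and has only labels containing $E\psi$.
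\end{itemize}
These conditions can be checked from the pattern in polynomial time. By Lemma \ref{lem:tame}, a satisfiable formula has a certificate whose full pattern is realized in $C_\mu$. Conversely, given such a certificate, distribute the labels densely in their cells and read off a valuation. By induction and (\ref{eq:cells}), the type of each point is its label, so $\phi$ is satisfied.

For rational $\mu$, realizability is a linear programming problem of polynomial size, so satisfiability is in NP. Hardness is inherited from propositional logic. For $\mu>1/2$ we use $\Lg_\mu=\Lg_{2/3}$.

For arbitrary $\mu$, Tarski's quantifier elimination effectively reduces realizability to finding the signs of finitely many integer polynomials at $\beta$. If $\beta$ is algebraic, these signs are computable outright. If it is transcendental, no nonzero polynomial vanishes at it, so they are computable from approximations to $\mu$. Thus $\mu$ computes $\Lg_\mu$. Conversely, let $\mu<1/2$. By Lemma \ref{lem:threshold}, $\Lg_\mu$ decides on which side of each $\lambda_w$ the number $\lambda$ lies. The $\lambda_w$ are uniformly computable and approach $\lambda$ from both sides, so $\Lg_\mu$ computes $\mu$. The case $\mu=1/2$ is trivial.
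\end{proof}

\section{Finite Models for Clock Logics}\label{sec:finite}

Although a single formula is sensitive to only finitely many points, a finite frame for $\Lg_\mu$ must accommodate all the formulas $\phi^w$ at once. Call a valuation \defin{finitary} if only finitely many sets occur as truth sets of formulas under it. The next lemma is an instance of the Jankov--Fine method \cite[Section 3.4]{BdRV}.

\begin{lemma}\label{lem:finitary}
A formula is satisfiable in a finite frame validating $\Lg_\mu$ iff it is satisfied in $C_\mu$ under a finitary valuation.
\end{lemma}

\begin{proof}
The truth sets of a finitary valuation form a finite Boolean algebra closed under $\ME$. Let $Y$ be its set of atoms and put $J(y)=\{z\in Y:y\subseteq\ME z\}$. Sending each point to its atom is a bounded morphism onto $(Y,J)$, and the valuation is the preimage of one on $Y$. So $(Y,J)$ validates $\Lg_\mu$ and satisfies the formula.

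Conversely, let the finite frame $(Y,J)$ validate $\Lg_\mu$. The formula
\[
K\bigvee_{y\in Y}p_y\ \land\ \bigwedge_{y\in Y}\MK p_y\ \land\ \bigwedge_{y\ne z}K\lnot(p_y\land p_z)\ \land\ \bigwedge_{z\in Y}K\Big(\ME p_z\liff\bigvee_{y:\,z\in J(y)}p_y\Big)
\]
is satisfiable in $(Y,J)$, and hence in $C_\mu$. Under a valuation satisfying it there, the map sending the points of $\val{p_y}$ to $y$ is a bounded morphism onto $(Y,J)$. The preimage of any valuation on $Y$ is finitary and satisfies the same formulas.
\end{proof}

\subsection{Orbits}

The \defin{orbit} of $x\in X$ in $C_\mu$ is the set of all points $T_wx$ that lie in $X$. Up to scaling, these are the remainders of all the expansions of $x$ in base $\beta$ with digits $0$ and $1$, when $\beta<2$. A \defin{Pisot number} is a real algebraic integer greater than $1$ whose other conjugates all have modulus less than $1$; this includes the integers $2,3,\dots$. A \defin{Salem number} is a real algebraic integer greater than $1$ whose other conjugates have modulus at most $1$, with equality for at least one.

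We quote the following results of Feng, which build on work of Akiyama and Komornik \cite{AK}.

\begin{theorem}[{\cite[Theorems 1.2 and 1.4]{Feng}}]\label{thm:feng}
\begin{enumerate}
\item[(a)] If $1<\beta<2$ and $\beta$ is not a Pisot number, then the finite sums $\sum_{i\ge0}\epsilon_i\beta^i$ with $\epsilon_i\in\{-1,0,1\}$ are dense in $\R$.
\item[(b)] If $1<\beta<\sqrt2$ and $\beta^2$ is not a Pisot number, then the gaps between consecutive values of the finite sums $\sum_{i\ge0}d_i\beta^i$ with $d_i\in\{0,1\}$ tend to $0$.
\end{enumerate}
\end{theorem}

The next lemma collects known arguments in the form that we need. Part (a) goes back to Bertrand \cite{Bertrand} and Schmidt \cite{Schmidt}; see Bandt \cite{Bandt} for (a) and (b) in this setting. Part (c) combines Schmidt's argument on conjugates with the use of small gaps by Erd\H{o}s and Komornik \cite{EK}.

\begin{lemma}\label{lem:orbits}
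\begin{enumerate}
\item[(a)] If $\beta$ is a Pisot number, then every point of $\Q(\beta)\cap X$ has a finite orbit.
\item[(b)] If $\beta<2$ and some point of $(\mu,\lambda)$ has a finite orbit, then $\beta$ is an algebraic integer.
\item[(c)] If $\beta<2$ and every point of $\Q(\beta)\cap X$ has a finite orbit, then $\beta$ is a Pisot number or a Salem number greater than $\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The orbit of $x$ lies in $\frac1r\Z[\beta]$ for some positive integer $r$. For each embedding $\sigma:\Q(\beta)\to\mathbb{C}$ other than the identity, we have $|\sigma(T_dy)|\le|\sigma\beta||\sigma y|+2$ with $|\sigma\beta|<1$. So $\sigma$ is bounded on the orbit, as is the identity. Only finitely many elements of $\frac1r\Z[\beta]$ have all their conjugates within a given bound.

(b) Since $X=(0,\lambda)\cup(\mu,1)$, we can choose for each $y\in X$ a digit $d$ with $T_dy\in X$. At a point $x\in(\mu,\lambda)$ both digits are available. If $x$ has a finite orbit, then starting with either digit and following our choices afterwards produces an eventually periodic sequence with $x=\mu\sum_{i\ge1}d_i\lambda^{i-1}$. Subtracting the two sequences gives $\sum_{i\ge1}\epsilon_i\beta^{-i}=0$, where the $\epsilon_i$ are integers, $\epsilon_1=1$, and for some $j,r\ge1$ we have $\epsilon_{i+j}=\epsilon_i$ for all $i>r$. Multiplying by $\beta^{r+j}-\beta^r$ cancels the tails and leaves the monic equation
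\[
\sum_{i=1}^{r+j}\epsilon_i\beta^{r+j-i}-\sum_{i=1}^{r}\epsilon_i\beta^{r-i}=0 .
\]

(c) By (b), applied to $1/2$, the number $\beta$ is an algebraic integer, and hence irrational. Suppose that $|\sigma\beta|>1$ for some embedding $\sigma$ other than the identity. In the orbit of $x\in\Q(\beta)\cap X$, take $y$ with $|\sigma y|$ maximal. Some $T_dy$ is also in the orbit, so $|\sigma\beta||\sigma y|-|\sigma\beta-1|\le|\sigma y|$. Therefore
\[
|\sigma x|\le|\sigma y|\le\frac{|\sigma\beta-1|}{|\sigma\beta|-1}.
\]
But if $x$ is the fractional part of $j\beta$, then $\sigma x=x+j(\sigma\beta-\beta)$, which violates this bound for large integers $j$. So $\beta$ is a Pisot or Salem number.

Finally, suppose that $\beta<\sqrt2$ is a Salem number. Then $\beta^2$ has a conjugate of modulus $1$, so Theorem \ref{thm:feng}(b) applies. The number of values $z=\sum d_i\beta^i$ in the interval $(\beta^n/2-1,\beta^n/2)$ thus tends to infinity with $n$. Each such sum involves only powers below $\beta^n$. Hence $(\beta-1)(\beta^n/2-z)$, which lies in $X$, equals $T_w((\beta-1)/2)$ for a word $w$ of length $n$. So $(\beta-1)/2$ has an infinite orbit, a contradiction.
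\end{proof}

\subsection{The Finite Model Property for $\Lg_\mu$}

\begin{theorem}\label{thm:fmp}
If every point of $\Q(\beta)\cap X$ has a finite orbit, then $\Lg_\mu$ has the finite model property. For $\mu\le1/2$ the converse also holds.
\end{theorem}

For the converse we must show that formulas can single out points of $\Q(\beta)$. A \defin{walk} is a sequence $x_1,\dots,x_k$ of points of $X$ in which each step is specified either as a \emph{forward} step $x_{i+1}=T_dx_i$ or as a \emph{backward} step $x_i=T_dx_{i+1}$. Its \defin{exponent} is the number of forward steps minus the number of backward steps. It is \defin{closed} if $x_k=x_1$.

\begin{lemma}\label{lem:walk}
Let $\beta<2$ be an algebraic integer that is not a Pisot number. Then every $x\in\Q(\beta)\cap X$ is the first point of a closed walk with nonzero exponent.
\end{lemma}

\begin{proof}
Let $D\ge2$ be the degree of $\beta$. By Theorem \ref{thm:feng}(a), there is a number
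\[
\delta=(\beta-1)\sum_{i\ge0}\epsilon_i\beta^i,\qquad \epsilon_i\in\{-1,0,1\},
\]
given by a finite sum, with $0<\beta^{D-1}\delta<1/2$. Each $\delta_j=\beta^j\delta$ with $0\le j<D$ has the same form. Since
\[
T_{d_1\dots d_n}z=\beta^nz-(\beta-1)\sum_{i=1}^nd_i\beta^{n-i},
\]
for each $j$ there are words $u,w$ of equal length with $T_wz=T_uz+\delta_j$ for all $z$. If $y$ and $y+\delta_j$ both lie in $X$, we can go backward along $u$ from $y$ to $T_u^{-1}y$, and then forward along $w$ to $y+\delta_j$. All intermediate points lie in $X$, so this is a walk of exponent $0$.

Let $M=\delta\Z[\beta]$, which is the additive group generated by the $\delta_j$. We claim that any $y,y'\in X$ congruent modulo $M$ are joined by a walk of exponent $0$. Write $y'-y$ as a sum of terms $\pm\delta_j$, and add them to $y$ in the following order. While terms of both signs remain, use a positive one if the current point is at most $1/2$, and a negative one otherwise. After that the remaining terms move the point monotonically to $y'$. We never leave $X$, which proves the claim.

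The group $M$ is dense in $\R$, because $\beta$ is irrational. For each $j\ge0$, choose $y_j\in(0,\lambda)$ congruent to $\beta^jx$ modulo $M$. Then $T_0y_j$ lies in $X$ and is congruent to $y_{j+1}$, since $\beta M\subseteq M$. By the claim and induction, there is a walk of exponent $j$ from $x$ to $y_j$. All the numbers $\beta^jx$ lie in one group $\frac1r\Z[\beta]$, in which $M$ has finite index. So $y_j$ and $y_{j'}$ are congruent for some $j<j'$. Walking from $x$ to $y_{j'}$, then to $y_j$, and then back to $x$ gives exponent $j'-j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fmp}]
Assume that all points of $\Q(\beta)\cap X$ have finite orbits, and let $\phi$ be satisfiable in $C_\mu$. Take a marking as in Lemma \ref{lem:tame}. The equations in its full pattern define an affine subspace over $\Q(\beta)$, in which the points with coordinates in $\Q(\beta)$ are dense, and the strict inequalities define an open set. So the same full pattern is realized by a marking in $\Q(\beta)$. By Lemma \ref{lem:transfer}, $\phi$ is satisfied under a valuation tame over this marking. We may take the primitive propositions not occurring in $\phi$ to be false everywhere.

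Enlarge the marking by adding the orbits of its points in $X$. The new marking is finite and closed under $S_0$ and $S_1$, and the valuation is still tame over it. Call the set of points of a given type in a given cell a \emph{block}. By (\ref{eq:cells}), $\ME$ sends each block to a union of cells. So every truth set is a union of blocks, and the valuation is finitary. Lemma \ref{lem:finitary} now gives the finite model property.

Conversely, suppose that $\mu\le1/2$ and that $\Lg_\mu$ has the finite model property. By Lemma \ref{lem:orbits}(a) we may assume that $\beta$ is not a Pisot number, so $\beta<2$. By Lemmas \ref{lem:finitary} and \ref{lem:seg}(b), any satisfiable conjunction $\Seg\land\theta$ is satisfied under a finitary valuation with $\val{s_i}=(0,a_i)$ and $a_i\in X$. Each such $a_i$ has a finite orbit, since every point of its orbit is the endpoint of some $\val{s_i^w}$.

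Apply this first to $\Seg\land\lnot Ks^0\land\MK s^1$, which expresses $\mu<a_1<\lambda$. Lemma \ref{lem:orbits}(b) shows that $\beta$ is an algebraic integer. Now let $x\in\Q(\beta)\cap X$, and take a closed walk $x=x_1,\dots,x_k$ of exponent $j\ne0$ from Lemma \ref{lem:walk}. Write $\phi\approx\psi$ for
\[
K(\ME\phi\liff\ME\psi)\land K(E\phi\liff E\psi).
\]
The function $S_0+S_1$ is strictly increasing on $[0,1]$, because $\mu\le\lambda$. So by Observation \ref{obs:seg}, if $\val\phi$ and $\val\psi$ are initial segments, then $\phi\approx\psi$ is true iff they have the same endpoint. Let $\theta$ be the conjunction of $s_k\approx s_1$, of $s_{i+1}\approx s_i^d$ for each forward step $x_{i+1}=T_dx_i$, and of $s_i\approx s_{i+1}^d$ for each backward step $x_i=T_dx_{i+1}$.

By Lemma \ref{lem:seg}(a), $\Seg\land\theta$ is satisfiable. We thus obtain points $a_i\in X$ with finite orbits that satisfy the equations of the walk with $S_d$ in place of $T_d$. Since all the $a_i$ lie in $X$, no truncation occurs, and they satisfy the equations themselves. Composing the steps shows that $a_1$ and $x$ are fixed points of one affine map of slope $\beta^j\ne1$. Hence $x=a_1$, and $x$ has a finite orbit.
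\end{proof}

\begin{corollary}\label{cor:pisot}
$\Lg_\mu$ has the finite model property if $\mu\ge1/2$ or $\beta$ is a Pisot number. It lacks the finite model property if $\mu<1/2$ and $\beta$ is neither a Pisot number nor a Salem number greater than $\sqrt2$. In particular, for rational $\mu$ it has the finite model property iff $\mu\ge1/2$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:fmp} with Lemma \ref{lem:orbits}. For $\mu>1/2$, use $\Lg_\mu=\Lg_{2/3}$, where $\beta=3$. For the last statement, no rational number in $(1,2)$ is an algebraic integer.
\end{proof}

\begin{example}
Let $\mu=2/5$ and $\ell=2$. The formula $\Seg\land\MK Es\land\MK E\lnot s$ describes a cutoff on the dial such that, for all the agent knows, the evidence places the hand on one side of it, and for all they know it places the hand on the other. This formula is satisfiable in $C_{2/5}$. By the proof of Theorem \ref{thm:fmp}, it is satisfiable in no finite frame for $\Lg_{2/5}$, because $5/3$ is not an algebraic integer. If the margin shrinks to $(3-\sqrt5)/2$, then $\beta$ becomes the golden ratio, a Pisot number, and every satisfiable formula has a finite frame again. \qed
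\end{example}

\section{Axioms for Clock Logics}\label{sec:axioms}

In $C_\mu$, each nonempty word $w$ has at most one fixed point $T_wa=a$. We show that finitely many axioms cannot enforce this for all $w$. Following Denjoy's construction for circle maps \cite{Denjoy}, we replace the points of one group orbit by intervals. An arithmetic choice of the orbit makes the change invisible to short formulas.

\begin{theorem}\label{thm:nfa}
For no $\mu\in(0,1)$ is $\Lg_\mu$ finitely axiomatizable.
\end{theorem}

\begin{proof}
Let $\chi\in\Lg_\mu$. It suffices to find a clock that validates $\chi$ but not $\Lg_\mu$, since we may take $\chi$ to be the conjunction of any proposed axioms. Let $\lnot\chi$ have $n$ subformulas, and fix an integer $m\ge4n/\mu+1$.

\emph{Choosing the orbit.} Let $\Gamma$ be the group generated by the maps $T_0,T_1$ of $C_\mu$, and let $R=\Z[\beta,\beta^{-1}]$. Each $g\in\Gamma$ has the form $x\mapsto\beta^jx+r$ with $j\in\Z$ and $r\in R$; write $\ex(g)=j$. The ring $R$ is a finitely generated domain. By the Nullstellensatz over $\Z$ \cite[Theorem 4.19]{Eisenbud}, its maximal ideals have zero intersection and finite residue fields. Choose a maximal ideal $\mathfrak m$ that does not contain $\prod_{j=1}^m(\beta^j-1)$. Let $k$ be the multiplicative order of $\beta$ modulo $\mathfrak m$, so that $k>m$. Let $w$ be the word consisting of a $1$ followed by $k-1$ zeros. The unique fixed point of $T_w$ is
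\[
\xi=\frac{\beta^{k-1}(\beta-1)}{\beta^k-1}\in X .
\]
Put $O=\{g\xi:g\in\Gamma\}$. We claim that
\begin{equation}\label{eq:short}
\text{no $g\in\Gamma$ with $0<|\ex(g)|\le m$ fixes a point of $O$.}
\end{equation}
Otherwise, after conjugating and possibly inverting, some $g$ with $\ex(g)=j\in\{1,\dots,m\}$ fixes $\xi$. Then $(\beta^j-1)\xi\in R$, so $(\beta^j-1)\beta^{k-1}(\beta-1)\in(\beta^k-1)R\subseteq\mathfrak m$. But none of the three factors lies in $\mathfrak m$. This proves (\ref{eq:short}). In particular $0,1\notin O$, as these points are fixed by $T_0$ and $T_1$ respectively.

\emph{The new clock.} Order the set
\[
(O\times[0,1])\ \cup\ ((\R\setminus O)\times\{0\})
\]
lexicographically. Since $O$ is countable, this order is separable. It is also dense, Dedekind complete and without endpoints. So we may identify it with $\R$ in such a way that the pairs $(0,0)$ and $(1,0)$ become $0$ and $1$. The maps $\tilde T_d(x,t)=(T_dx,t)$ define a clock $\tilde C$. Its interval at $(c,t)$ includes $I(c)\times\{0\}$, so its width is at most $1/\mu$.

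\emph{The new clock validates $\chi$.} By Lemmas \ref{lem:tame} and \ref{lem:transfer}, it is enough to show that each marking of $\tilde C$ of size at most $m$ has the same full pattern as some marking of $C_\mu$. Let the marking consist of the pairs $(x_i,t_i)$, and let $V$ be the set of those $x_i$ that lie in $O$. Whenever $x,y\in V$ and $gx=g'y$ with $g,g'\in\{\mathrm{id},T_0,T_1\}$, draw an edge from $x$ to $y$ of weight $\ex(g)-\ex(g')\in\{-1,0,1\}$.

A simple directed cycle has at most $m$ edges. Composing the maps $g'^{-1}g$ along it gives an element of $\Gamma$ that fixes a point of $O$ and whose value under $\ex$ is the total weight. By (\ref{eq:short}), that weight is $0$. Hence all closed directed paths have weight $0$. Since every edge has a reverse edge of opposite weight, there is a function $\rho:V\to\Z$ such that
\[
\ex(g)+\rho(x)=\ex(g')+\rho(y)
\]
on every edge. Extend $\rho$ by $0$ outside $V$, and for $\varepsilon>0$ put
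\[
a_i=x_i+\varepsilon\beta^{\rho(x_i)}t_i,\qquad\text{so that}\qquad ga_i=gx_i+\varepsilon\beta^{\ex(g)+\rho(x_i)}t_i .
\]
Consider $g,g'\in\{\mathrm{id},T_0,T_1\}$. If $gx_i<g'x_j$, then $ga_i<g'a_j$ for small $\varepsilon$. If $gx_i=g'x_j$, then either $x_i,x_j\notin O$ and $t_i=t_j=0$, or $x_i,x_j\in V$ and the two powers of $\beta$ agree. In both cases $ga_i-g'a_j$ has the sign of $t_i-t_j$. The first and last of the $a_i$ are $0$ and $1$. So for small $\varepsilon$ the $a_i$ form the required marking.

\emph{The new clock does not validate $\Lg_\mu$.} Consider
\[
\Seg\land K(s_1\liff s_1^w)\land K(s_2\liff s_2^w)\land\lnot K(s_1\liff s_2).
\]
The word $w$ ends in $0$. So in any clock, if $\val{s_i}$ is the open initial segment with endpoint $a_i\in X$, then $K(s_i\liff s_i^w)$ is true iff $T_wa_i=a_i$. By Lemma \ref{lem:seg}(b), the formula is unsatisfiable in $C_\mu$, where $T_w$ has only one fixed point. By Lemma \ref{lem:seg}(a), it is satisfiable in $\tilde C$, where both $(\xi,0)$ and $(\xi,1)$ are fixed.
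\end{proof}

In particular, the logic of Example 1 of \cite{BO} is coNP-complete and has the finite model property, but has no finite axiomatization.

\section{Further Work}\label{sec:further}

Our classification of the finite model property leaves out the Salem numbers in $(\sqrt2,2)$. We expect the property to fail for all of them, which would make it equivalent to the Pisot property throughout $1<\beta\le2$. By Theorem \ref{thm:fmp}, one needs only a single point of $\Q(\beta)\cap X$ with an infinite orbit for each such $\beta$. If instead the property held for a Salem number $\beta$, then every element of $\Q(\beta)\cap[0,1)$ would have an eventually periodic greedy expansion, since the nonzero greedy remainders, multiplied by $\beta-1$, lie in one orbit. This is Schmidt's conjecture \cite{Schmidt} for that base.

On the logical side, both Lemma \ref{lem:seg} and Lemma \ref{lem:finitary} use the knowledge modality, and we have not determined how much survives in the language with $E$ alone. It would also be useful to have a transparent infinite axiomatization of $\Lg_{1/2}$. Finally, the levels of belief proposed in \cite{BO} are obtained by repeatedly enlarging a conjecture $V$ to $\bigcup_{y\in V}I(y)$. On an interval this applies $T_0^{-1}$ and $T_1^{-1}$ to the endpoints, so markings may also be the right tool for the corresponding doxastic logics.

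\end{document}
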